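# Identifiable Foreground Signatures Without Pure Pixels Under Generic Bounded Thickness Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a foreground material's spectrum over unknown backgrounds when the thickness of the material inside each pixel follows its own unknown distribution. We assume Beer–Lambert attenuation, bounded thickness, and noiseless observation on an interval of wavelengths. For one material, under an explicit nondegeneracy condition, the signature is determined up to a scale and a power if and only if two of the observed pixel ratios are algebraically independent. Three covered pixels suffice, for thickness distributions of any shapes and almost all scales, and two never do. For $R$ materials with analytically independent spectra and finitely many generic thickness values, a patch determines the absorption spectra up to an affine map if and only if its rank is at least $R+2$. In both results, competing explanations may use arbitrary bounded thickness distributions, and no pure pixel or volume criterion is needed. Under the same conditions on the true thicknesses, $d+1$ generic bands suffice when the fitted distributions form an analytic family with $d$ parameters.

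## I. Introduction

A deposit on a surface is seen by a hyperspectral camera only through its effect on the light that the surface returns. To recognize the deposit, one must separate its spectrum from that of the surface and from the way it is spread. Building on [2], Hollis, Raich, Kim, Fishbain and Kendler [1] model pixel $p$ of patch $k$ as

$$
y_{kp}=K_{kp}\,v_k\odot\big(a_{kp}\mathbf 1+(1-a_{kp})f\big).\tag{1}
$$

Here $f$ is the foreground signature, $v_k$ is the product of background and illumination, $K_{kp}$ is a gain, and $a_{kp}$ is the uncovered fraction. They show that the data determine $f$ only up to a family of Möbius transformations. A minimum-volume criterion recovers $f$, up to scaling and inversion, if the data contain a bare pixel and a fully covered pixel.

Model (1) gives the deposit the same thickness wherever it is present. Smears, droplets and powders have many thicknesses within one pixel, and their distribution changes between pixels. The appropriate model is then

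$$
y_{kp}(\lambda)=v_k(\lambda)\int f(\lambda)^{t}\,d\mu_{kp}(t),\tag{2}
$$

where $\lambda$ is the wavelength and $\mu_{kp}$ is an unknown measure. Every pixel now applies its own unknown nonlinearity to $f$, so one might expect identifiability to be lost. We show that generic thickness variation removes the Möbius ambiguity, and with it the need for pure pixels.

**Inhomogeneous absorbers.** The distortion in (2) is known as absorption flattening in suspensions [3], as the thickness effect in X-ray spectroscopy [4], and as inhomogeneous coverage in quasar spectra [5]. The same integral describes photon path lengths under wavelength-independent scattering [6]. It is usually corrected with a model of the morphology or with known absorption strengths. We assume neither.

**Nonlinear unmixing.** Recovery guarantees exist for linear-quadratic mixtures with pure pixels [7]. They also exist for post-nonlinear mixtures, in which each band has an unknown nonlinearity shared by all pixels [8], [9]. In (2), each new pixel brings a new unknown function.

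**Mixed hazard models.** With $v_k=1$, equation (2) is the survival function of a population with unobserved frailty. One population does not identify the baseline hazard; see [10] for a recent treatment. The closest positive result that we know is due to Elbers and Ridder [11], and requires the measures to be dilations of a single law with finite mean. Our measures have bounded support, but need not be related to each other, and $v_k$ is unknown.

Our contributions are the following. The first two concern noiseless spectra on an interval of wavelengths.

1. For one material and arbitrary bounded thickness distributions, we characterize identifiability under a nondegeneracy condition (Theorem 1). Recovery fails exactly when the pixel ratios lie on an algebraic curve, as they always do in (1).
2. For $R$ analytically independent spectra, we show that patch rank $R+2$ is the exact threshold when the true thicknesses take finitely many generic values (Theorem 2). We deduce that $R+2$ pixels suffice for Baire-generic distributions (Corollary 2).
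3. We extend the positive parts of both theorems to $d+1$ generic bands when the fit has $d$ parameters (Theorem 3).

Section II sets up the problem and Section III states the identifiability results. Section IV treats finitely many bands and noise, and Section V concludes. The longer proofs are in the appendix.

## II. Problem Setup and Challenges

### A. Notations

A *thickness measure* is a nonzero finite positive measure $\mu$ with compact support in $[0,\infty)^R$. Its Laplace transform $L(z)=\int e^{-t\cdot z}d\mu(t)$ is entire on $\mathbb C^R$ and positive on $\mathbb R^R$. For $R=1$, we write $t^-$ and $t^+$ for the least and greatest points of the support.

A subset of $\mathbb R^R$ is *thin* if it lies in a countable union of real-analytic submanifolds of dimension $R-1$. For $R=1$ this means countable. The zero set of a nonzero analytic function is thin. The Nevanlinna characteristic of a meromorphic function $x$ is written $T(r,x)$.

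### B. Bag-of-Patches Model with Unknown Thickness

Let $\Lambda$ be a compact interval. Let $\kappa:\Lambda\to\mathbb R^R$ be continuous, with one absorption spectrum in each coordinate, so that the signatures are $f_j=e^{-\kappa_j}$. We observe finitely many pixels

$$
y_{kp}(\lambda)=v_k(\lambda)\,L_{kp}(\kappa(\lambda)),\qquad\lambda\in\Lambda.\tag{3}
$$

Each $v_k$ is an arbitrary positive function, and $L_{kp}$ is the transform of a thickness measure $\mu_{kp}$. Model (1) is the case in which $R=1$ and all measures are supported on $\{0,1\}$.

Except in Theorem 3, we assume that the spectra are *analytically independent*:

**(A)** If $R=1$, then $\kappa$ is not constant. If $R\ge2$, then $\kappa$ maps no subinterval into a real-analytic submanifold of dimension $R-1$.

Independent Brownian paths satisfy (A) almost surely, since on every subinterval their chords have a dense set of directions. Under (A), $\kappa(\Lambda)$ is not thin. For $R\ge2$, Baire's theorem shows this for the image of every subinterval. In particular, an analytic function on $\mathbb R^R$ that vanishes on $\kappa(\Lambda)$ is zero.

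### C. Problem Formulation

We seek $\kappa$, with the backgrounds and measures as nuisance parameters. Call $L_{kp}/L_{kq}$ a *ratio*, and let $\Gamma$ be the vector of all ratios within patches. After the backgrounds are eliminated, the data are $\Gamma\circ\kappa$. A map $\tilde\Gamma$ is *admissible* if it is formed in the same way from any thickness measures $\tilde\mu_{kp}$.

**A Key Challenge: Unknown Nonlinearities.** Both $\Gamma$ and $\kappa$ are unknown. A change of variable in $\kappa$ can be detected only if it takes $\Gamma$ out of the admissible class.

Invertible affine changes $\tilde\kappa=A\kappa+b$ cannot be detected. To absorb one, map the thicknesses by $A^{-\top}$, reweight them exponentially, and translate them all into the orthant, which changes no ratio. For $R=1$ this is the ambiguity $\tilde f=cf^{\alpha}$ with $\alpha\neq0$. It consists of the scaling and inversion of [1] and the choice of a unit of thickness.

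Some restriction on the tails of the measures is also unavoidable. The function $e^{-t\sqrt w}$ is completely monotone in $w$. So if unbounded supports were allowed, data generated by $\kappa>0$ could always be explained by $\kappa^2$. We require bounded supports, but the bound need not be known.

## III. Theory

### A. Solutions and Identifiability

**Definition 1 (Solution).** A continuous $\tilde\kappa:\Lambda\to\mathbb R^R$ is a *solution* if $\tilde\Gamma\circ\tilde\kappa=\Gamma\circ\kappa$ for some admissible $\tilde\Gamma$. We call $\kappa$ *identifiable* if every solution is $A\kappa+b$ with $A$ invertible.

Adding arbitrary pixels or patches preserves identifiability.

**Definition 2 (Diversity).** The *diversity* $\rho$ is the largest number of ratios that are algebraically independent over $\mathbb C$.

By (A), the observed functions $y_{kp}/y_{kq}$ satisfy the same polynomial relations as the ratios. Thus $\rho$ is determined by the data. Our positive results establish the following property.

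**Definition 3 (Rigidity).** The map $\Gamma$ is *rigid* if both of the following hold.

- **(D3:1)** For every admissible $\tilde\Gamma$, either $\tilde\Gamma=\Gamma\circ h$ for an invertible affine $h$, or $\{z\in\mathbb R^R:\Gamma(z)\in\tilde\Gamma(\mathbb R^R)\}$ is thin.
- **(D3:2)** There is a thin set $E$ such that, for real $w,z$ with $z\notin E$, the equality $\Gamma(w)=\Gamma(z)$ implies $w=z$.

**Lemma 1.** *If $\Gamma$ is rigid, then $\kappa$ is identifiable.*

*Proof.* Let $\tilde\kappa$ be a solution. Since $\kappa(\Lambda)$ is not thin, $\tilde\Gamma=\Gamma\circ h$ with $h$ invertible and affine. The continuous function $h\circ\tilde\kappa-\kappa$ vanishes wherever $\kappa\notin E$. For $R\ge2$, these wavelengths are dense. For $R=1$, both $E$ and the fibers of $\Gamma$ are countable. The function then takes countably many values, including zero, so it vanishes identically. ∎

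### B. One Foreground Material

In this subsection $R=1$.

**Definition 4 (Nondegeneracy).** The measures are *nondegenerate* if both of the following hold.

- **(D4:1)** Some ratio $x$ has $\liminf_{r\to\infty}T(r,x)/r>0$.
- **(D4:2)** There is no $z_0\in\mathbb C$ with $\Gamma(2z_0-z)\equiv\Gamma(z)$.

**Theorem 1.** *Let $R=1$, and let the $\mu_{kp}$ be arbitrary thickness measures.*

1. *If $\rho\le1$, then $\kappa$ is not identifiable.*
2. *If $\rho\ge2$ and the measures are nondegenerate, then $\Gamma$ is rigid and $\kappa$ is identifiable.*

Appendix C contains the proof. The hypotheses of part 2 can often be checked from the extreme thicknesses alone.

**Proposition 1.** *If two pixels of one patch have different values of $t^-+t^+$, then the measures are nondegenerate. If two differences $t^+_{kp}-t^+_{kq}$ and $t^+_{k'p'}-t^+_{k'q'}$ are linearly independent over $\mathbb Q$, then $\rho\ge2$.*

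This is proved in Appendix B.

**Corollary 1 (Three pixels).** *Take any three thickness measures, at most one of them concentrated at $0$. Dilate their thicknesses by $s_1,s_2,s_3>0$ and place them on a common background. For almost every $(s_1,s_2,s_3)$, every nonconstant continuous $\kappa$ is identifiable from these three pixels. It is never identifiable from two pixels alone.*

*Proof.* The conditions of Proposition 1 fail only on countably many planes in $(s_1,s_2,s_3)$. Two pixels give $\rho\le1$. ∎

In (1), every ratio is a Möbius function of $f$, so $\rho\le1$. That model therefore lies in the exceptional class of Theorem 1.

Partial coverage can also remove the inversion ambiguity. Suppose that $\kappa$ is identifiable, that $t^-=0$ in every true and fitted pixel, and that the true $t^+$ are not all equal in some patch. For a solution $\alpha\kappa+b$ we have $\Gamma(z)=\tilde\Gamma(\alpha z+b)$. Some true ratio grows exponentially at $-\infty$, while no fitted ratio does so at $+\infty$. Hence $\alpha>0$.

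Condition (D4:2) cannot be dropped. Take $\mu_p=\delta_{2-t_p}+\delta_{2+t_p}$ with $t_p=0,1,\sqrt2$, and let $\kappa>c>0$. The ratios to the first pixel are $\cosh(t_pz)$, so $\rho=2$ and (D4:1) holds. However,

$$
2\cosh\big(t\sqrt{w^2+c^2}\big)=\operatorname{tr}\exp\left(t\begin{bmatrix}w&c\\c&-w\end{bmatrix}\right).
$$

Expansion in powers of $c$ writes the right side as a positive mixture of the functions $e^{sw}$ with $|s|\le t$. Thus $\sqrt{\kappa^2-c^2}$ is a solution.

### C. Several Foreground Materials

**Definition 5 (Generic facets).** The measures have *generic facets* if they are supported on a finite set $\{t_0,\dots,t_s\}$ such that the $sR$ coordinates of $t_1-t_0,\dots,t_s-t_0$ are algebraically independent over $\mathbb Q$.

This holds for almost every finite set of thickness vectors, and it permits bare surface ($t_0=0$). The weights are arbitrary, and pixels may share thickness vectors. The *rank* of a patch is the dimension of the span of its pixel spectra.

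**Theorem 2.** *Let $R\ge1$.*

1. *If the true measures have generic facets and $\rho\ge R+1$, then $\Gamma$ is rigid and $\kappa$ is identifiable.*
2. *If the data consist of one patch with generic facets, then $\kappa$ is identifiable if and only if the patch has rank at least $R+2$. This rank is necessary for arbitrary thickness measures as well.*

Appendix D contains the proof. Only the true measures need generic facets. Competing measures may be arbitrary, so the number of facets need not be known.

The theorem recovers the span of $1,\kappa_1,\dots,\kappa_R$, and so removes all of the nonlinearity. Selecting the individual spectra within that span requires further information, as in linear unmixing.

**Corollary 2.** *Fix $\kappa$ satisfying (A), and consider one patch of $N\ge R+2$ pixels. Among $N$-tuples of thickness measures on $[0,1]^R$, with the weak topology, those for which $\kappa$ is identifiable contain a dense $G_\delta$ set.*

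This is proved in Appendix E.

## IV. Finitely Many Bands and Noise

With finitely many bands we restrict the fit. A *$d$-parameter class* is a countable union of families of admissible maps $\tilde\Gamma_\theta(w)$. In each family, $\theta$ ranges over an open subset of a Euclidean space of dimension at most $d$, and the map is analytic in $(\theta,w)$. For example, $N$ pixels with at most $s$ thickness vectors each form such a class with $d=Ns(R+1)$.

**Theorem 3.** *Let $\Gamma$ be rigid, fix a $d$-parameter class, and let $M\ge d+1$. The following holds for almost every choice of true band values $(z_1,\dots,z_M)\in(\mathbb R^R)^M$. If $\tilde\Gamma$ is in the class and $\tilde\Gamma(w_i)=\Gamma(z_i)$ for all $i$, then $w_i=Az_i+b$ for a single invertible $A$ and a single $b$.*

The proof, in Appendix F, is a dimension count in the manner of Sontag [12].

For example, take one material and a rank-three patch of three pixels that share three generic thickness levels, and fit three shared levels. After an affine change, the fitted levels are $0,1,\tau$, and two of the nine weights can be normalized away. Thus $d=8$, and nine generic bands suffice.

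Nonparametric fits are stable in the following qualitative sense.

**Proposition 2.** *Let $\kappa$ be identifiable and fix $B>1$. Consider fits in which $\tilde\kappa$ is $B$-Lipschitz and bounded by $B$, and the measures have support in $[0,B]^R$ and mass in $[1/B,B]$. For each $\varepsilon>0$ there is a $\delta>0$ with the following property. If $\|\tilde\Gamma\circ\tilde\kappa-\Gamma\circ\kappa\|\le\delta$ on a $\delta$-dense subset of $\Lambda$, then $\tilde\kappa$ is uniformly within $\varepsilon$ of an invertible affine image of $\kappa$.*

*Proof.* Otherwise take counterexamples with $\delta\to0$. By Arzelà–Ascoli and weak compactness, a subsequence converges to an exact solution. That solution is an invertible affine image of $\kappa$, a contradiction. ∎

## V. Conclusion

Generic bounded variation in thickness determines a foreground spectrum without pure pixels, although the variation and the backgrounds are unknown. For one material and nondegenerate measures, the only obstruction is algebraic dependence of the pixel ratios.

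These are identifiability results. We give no noise rates, efficient algorithm or experiments. For $R\ge2$, assumption (A) excludes spectra that are all analytic in wavelength, and Theorem 3 replaces it by genericity of the band values. An explicit criterion for arbitrary measures with $R\ge2$ remains open.

## Appendix

### A. A Local Criterion for Rigidity

We use a standard consequence of stratification [13]. Given an analytic map, a real-analytic set is a countable union of connected analytic submanifolds on each of which the map has constant rank.

**Lemma 2.** *Suppose that:*

- *(i) $d\Gamma$ has rank $R$ somewhere;*
- *(ii) every local analytic diffeomorphism $h$ of $\mathbb R^R$, with connected domain, for which $\Gamma\circ h$ agrees with an admissible map is affine;*
- *(iii) every such $h$ with $\Gamma\circ h=\Gamma$ is the identity.*

*Then $\Gamma$ is rigid.*

*Proof.* Decompose $\{(z,w):\Gamma(z)=\tilde\Gamma(w)\}$ with respect to the projection to $z$. Let $E$ consist of the images of the pieces of rank less than $R$, together with the set where $d\Gamma$ has rank less than $R$. By the rank theorem and (i), $E$ is thin.

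Suppose that $\Gamma(z)=\tilde\Gamma(w)$ with $z\notin E$. The piece through $(z,w)$ has a local section. So $\Gamma=\tilde\Gamma\circ\eta$ near $z$, with $\eta$ analytic and $\eta(z)=w$. Since $d\Gamma(z)$ is injective, $d\eta(z)$ is invertible.

By (ii), $h=\eta^{-1}$ is affine, and $\tilde\Gamma=\Gamma\circ h$ everywhere by analyticity. This proves (D3:1). When $\tilde\Gamma=\Gamma$, (iii) gives $w=z$, which proves (D3:2). ∎

### B. Classical Facts and Proof of Proposition 1

For $R=1$ we use the following results.

- **(F1)** A nonzero Laplace transform of a compactly supported complex measure has exponential type, and its nonzero zeros satisfy $\sum|\operatorname{Re}(1/z)|<\infty$ [14]. Hence every ratio has $T(r,x)=O(r)$. For a nonconstant ratio and $a\in\mathbb C$, the same sum converges over the nonzero roots of $x=a$.
- **(F2)** For a thickness measure and almost every $\theta$, we have $r^{-1}\log|L(re^{i\theta})|\to\max(-t^-\cos\theta,-t^+\cos\theta)$ (Ahlfors–Heins; see [14]).
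- **(F3)** For nonconstant meromorphic $x$ and almost every $a$, the integrated counting function satisfies $N_x(r,a)\sim T(r,x)$ (Valiron; see [15]).
- **(F4)** If $G$ is meromorphic of positive order and $\varphi$ is transcendental entire, then $G\circ\varphi$ has infinite order [16]. If $\varphi$ is a nonconstant polynomial, the order of $G\circ\varphi$ is $\deg\varphi$ times that of $G$.

*Proof of Proposition 1.* The normalized measures $e^{\mp st}d\mu(t)$ concentrate at $t^\mp$ as $s\to+\infty$. So, for every $z_0\in\mathbb C$,

$$
s^{-1}\log|L(z_0+s)|\to-t^-,\qquad s^{-1}\log|L(z_0-s)|\to t^+.\tag{4}
$$

Let $x$ be the ratio of two pixels with different $t^-+t^+$. By (4), $x$ has different exponential rates along $z_0+s$ and $z_0-s$. This gives (D4:2).

By (F2) and Fatou's lemma,

$$
\liminf_{r\to\infty}\frac1r\cdot\frac1{2\pi}\int_0^{2\pi}\big|\log|x(re^{i\theta})|\big|\,d\theta>0.
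$$

The circular mean is at most $2T(r,x)+O(1)$, which gives (D4:1).

For the second statement, let $x_1,x_2$ be the two corresponding ratios. By (4), the monomials $x_1^ix_2^j$ have distinct exponential rates at $-\infty$. They are therefore linearly independent. ∎

### C. Proof of Theorem 1

We first prove a lemma on entire functions. Its conclusion is that of theorems of Edrei [17] and Kimura [18], in which the roots lie on a line or in a strip. Ozawa [19] applied Edrei's theorem to factorization under composition. Arbitrary measures give only the summability in (F1), and we compensate with a density assumption. The use of the second Taylor coefficient is borrowed from Laguerre–Pólya theory.

**Lemma 3.** *Let $\varphi$ be a nonconstant entire function of order at most one, with $\varphi(0)=0$. Let $0<|\zeta_1|\le|\zeta_2|\le\cdots\to\infty$, with repetitions allowed. Let $Z$ be the multiset of roots of all the equations $\varphi=\zeta_n$, and let $n_Z(r)$ count those with $|z|\le r$. If*

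$$
\sum_{z\in Z}|\operatorname{Re}(1/z)|<\infty\qquad\text{and}\qquad\liminf_{r\to\infty}n_Z(r)/r>0,
$$

*then $\varphi$ is a polynomial of degree at most two.*

*Proof.* Let $\mathcal M(r)=\max_{|z|\le r}|\varphi(z)|$, and define $r_n\to\infty$ by $\mathcal M(r_n)=|\zeta_n|/2$. Put

$$
\beta_n=\sum_{\varphi(z)=\zeta_n}|\operatorname{Re}(1/z)|,\qquad B_n=1+r_n\beta_n.
$$

By Hadamard's theorem,

$$
F(z):=1-\varphi(z)/\zeta_n=e^{\alpha z}\prod_j(1-z/z_j)e^{z/z_j}.
$$

On $|z|\le r_n$, the function $F$ has no zeros and $|\log F|\le1$. Cauchy's estimates give $|\alpha|\le1/r_n$ and $|\sum_jz_j^{-2}|\le2/r_n^2$. Applying the identity $|w|^2=2(\operatorname{Re}w)^2-\operatorname{Re}(w^2)$ to $w=1/z_j$, we obtain

$$
\sum_j|z_j|^{-2}\le2\beta_n/r_n+2/r_n^2=2B_n/r_n^2.
$$

Since $|(1-w)e^w|\le e^{|w|^2/2}$, it follows that $\log|F|\le30B_n$ on $|z|\le5r_n$. Hence

$$
\mathcal M(5r_n)\le e^{32B_n}\mathcal M(r_n).\tag{5}
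$$

Let $\zeta$ be any value that $\varphi$ takes on $|z|\le r_n$. Since $\varphi(0)=0$, this disc contains a point $z_*$ with $|\varphi(z_*)-\zeta|\ge\mathcal M(r_n)/2$. Apply Jensen's formula on the disc of radius $4r_n$ about $z_*$. It shows that $\zeta$ is taken at most

$$
\log_2\big(4\mathcal M(5r_n)/\mathcal M(r_n)\big)\le50B_n
$$

times on $|z|\le r_n$. No $\zeta_m$ with $m\ge n$ is taken there. Therefore $n_Z(r_n)\le50nB_n$.

If $\varphi$ is transcendental, then $\mathcal M(5r)/\mathcal M(r)\to\infty$, because $\log\mathcal M$ is convex and superlinear in $\log r$. By (5), $r_n\beta_n\to\infty$.

If $\varphi$ is a polynomial of degree $d\ge3$, the roots of $\varphi=\zeta_n$ are asymptotically the vertices of a regular $d$-gon of radius $2^{1/d}r_n$ about $0$. Thus $\liminf r_n\beta_n>0$.

In either case $B_n=O(r_n\beta_n)$, so $n_Z(r_n)/r_n=O(n\beta_n)$. But $\sum\beta_n<\infty$ forces $\liminf n\beta_n=0$, contrary to the density assumption. ∎

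*Proof of Theorem 1, part 2.* We verify the hypotheses of Lemma 2. Condition (i) is clear. Let $\Gamma\circ h=\tilde\Gamma$, and extend $h$ to a holomorphic germ. Choose a ratio $x_1$ satisfying (D4:1) and a ratio $x_2$ algebraically independent of it.

**A common factor.** Let $X$ be the Riemann surface of the complete analytic configuration of the curve $(x_1,x_2)$ [20, §§2–3]. Its points are injective parametrized germs of the curve and its analytic continuations, taken modulo change of parameter. The two coordinates are meromorphic functions on $X$.

The curves $(x_1,x_2)$ and $(\tilde x_1,\tilde x_2)$ share a germ, so both lift to nonconstant holomorphic maps $\mathbb C\to X$. The surface $X$ is not compact, because its coordinates are algebraically independent. By Liouville's theorem, its universal cover is not the disc. The universal cover is therefore $\mathbb C$.

Lifting to this cover gives nonconstant entire functions $\varphi,\tilde\varphi$ and meromorphic functions $G_1,G_2$ on $\mathbb C$ with

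$$
x_j=G_j\circ\varphi,\qquad\tilde x_j=G_j\circ\tilde\varphi,\qquad\varphi\circ h=\tilde\varphi.\tag{6}
$$

We may take $\varphi(0)=0$.

**The degree of $\varphi$.** By algebraic independence, some $G_j$ is not rational. It takes some finite value at infinitely many points. Apply Nevanlinna's second main theorem to $\varphi$ and $m$ of these points. Outside a set of $r$ of finite measure,

$$
(m-2-o(1))\,T(r,\varphi)\le T(r,x_j)+O(1).
$$

Since $m$ is arbitrary and $T$ is monotone, $T(r,\varphi)=o(r)$.

By (F1), (F3) and (D4:1), there are $a\ne x_1(0)$ and $c,C>0$ with $cr\le N_{x_1}(r,a)\le Cr$ for large $r$. Let $Z$ be the multiset of roots of $x_1=a$. For fixed small $\epsilon$ and large $r$,

$$
n_Z(r)\log(1/\epsilon)\ge N_{x_1}(r,a)-N_{x_1}(\epsilon r,a)\ge(c-C\epsilon)r.
$$

So $Z$ has positive lower density.

List the roots of $G_1=a$, with multiplicity, as $\zeta_n$. They are nonzero. They are infinite in number, since each has only $o(r)$ preimages under $\varphi$ in $|z|\le r$. Lemma 3 and (F1) now show that $\varphi$ is a polynomial of degree at most two.

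**The map $h$ is affine.** The function $x_1$ has order one, so $G_1$ has order $1/\deg\varphi$. Since $\tilde x_1$ has order at most one, (F4) shows that $\tilde\varphi$ is a polynomial with $\deg\tilde\varphi\le\deg\varphi$.

If $\deg\varphi=1$, then $h$ is affine by (6). Otherwise $(h-z_0)^2=Q$ for some $z_0\in\mathbb C$ and some polynomial $Q$ of degree one or two. If $h$ were not affine, $Q$ would have a simple zero. Continuation around that zero replaces $h$ by $2z_0-h$ and leaves $\tilde\Gamma$ unchanged. This would give $\Gamma(2z_0-z)\equiv\Gamma(z)$, contrary to (D4:2). So (ii) holds.

**Absence of symmetries.** Suppose that $\Gamma(\alpha z+b)\equiv\Gamma(z)$, with $\alpha\ne0$ and $b$ real. If $|\alpha|\ne1$, iterating this map or its inverse shows that $\Gamma$ is constant. The case $\alpha=-1$ is excluded by (D4:2). If $\alpha=1$ and $b\ne0$, then $x_1(nb)=x_1(0)$ for all integers $n$, contrary to (F1). So (iii) holds, and Lemmas 2 and 1 apply. ∎

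*Proof of Theorem 1, part 1.* We first find a nonconstant continuous $g:\Lambda\to\mathbb R$ such that all observed ratios are real rational functions of $g$. If $\rho=0$, take $g=\kappa$.

If $\rho=1$, the image of $\Gamma$ lies on an irreducible algebraic curve defined over $\mathbb R$. The map $\Gamma$ lifts to a nonconstant holomorphic map $\psi$ from $\mathbb C$ to the smooth projective model of this curve. Real arguments go to real points.

Liouville's theorem excludes genus at least two. In genus one, a nonconstant ratio would be an elliptic function composed with an entire function. It would have order at least two by (F4), contrary to (F1). The model is thus the projective line over $\mathbb R$.

Write $\psi(\kappa(\lambda))=\tan\theta(\lambda)$ with $\theta$ continuous, and set $g=\tan(\theta/n)$ for a large integer $n$. Then $\tan\theta$ is rational in $g$, as required.

The rational functions representing the ratios are finite and positive on $g(\Lambda)$. They remain so on every sufficiently close interval $[\alpha,\beta]$ containing $g(\Lambda)$ in its interior. Clearing denominators, the pixels of patch $k$ are proportional to $P_{kp}(g)$, where the polynomials $P_{kp}$ are positive on $[\alpha,\beta]$. By Bernstein's theorem [21], for all large $m$,

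$$
P_{kp}(g)=(\beta-g)^m\sum_{j=0}^mc_{kpj}\left(\frac{g-\alpha}{\beta-g}\right)^j,\qquad c_{kpj}\ge0.
$$

Hence $\tilde\kappa=\log(\beta-g)-\log(g-\alpha)$ is a solution, with measures $\sum_jc_{kpj}\delta_j$. As $\alpha$ varies, these solutions span an infinite-dimensional space. They cannot all be affine in $\kappa$. ∎

### D. Proof of Theorem 2

We use Ax's theorem [22] in the following form. Let $g_1,\dots,g_n$ be holomorphic germs, and let $\ell$ be the dimension of the space of rational vectors $a$ for which $\sum a_jg_j$ is constant. Then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(g_1,\dots,g_n,e^{g_1},\dots,e^{g_n})\ge n-\ell+\operatorname{rank}(dg).\tag{7}
$$

The plan is to show that the exponentials making up $\Gamma$ are rational functions of the Taylor coefficients of its image. They then extend meromorphically in any competing parametrization, which forces the change of parameter to be affine.

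*Proof of part 1.*

**Setup.** Ignore patches whose pixels are all proportional. Let $\mathcal A_k$ be the set of atoms in a remaining patch $k$. Let $\Delta$ be the group generated by the differences of atoms within these patches. Choose a basis $d_1,\dots,d_m$ of $\Delta$, and let $D$ be the $m\times R$ matrix with these rows. Its entries are algebraically independent over $\mathbb Q$.

Put $e(z)=(e^{-d_j\cdot z})_j\in\mathbb T=(\mathbb C^*)^m$. Then $\Gamma=\pi\circ e$ for a rational map $\pi$ on $\mathbb T$. The coordinates of $e$ are algebraically independent functions. So $\pi$ has generic rank $\rho$, and $m\ge\rho>R$. Let $U_0$ be the Zariski open set where $\pi$ is regular of rank $\rho$. Its fibers there have dimension $m-\rho$.

A polynomial equation with rational coefficients that holds at $D$ holds for every $m\times R$ matrix. Applied to minors, this gives three facts.

- **(G1)** If $P$ is rational of rank $\ell$, then $PD$ has rank $\min(\ell,R)$.
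- **(G2)** The column space of $D$ contains no nonzero rational vector.
- **(G3)** If $DA=QD$ with $Q$ rational, then $A$ is scalar. Indeed, $Q$ must preserve every $R$-dimensional subspace, so $Q$ is scalar.

We again verify the hypotheses of Lemma 2.

**Full rank.** If (i) fails, then $\Gamma$ is constant on a nonconstant holomorphic curve $z(\sigma)$ with $e(z(\sigma))\in U_0$. Apply (7) to $g=-Dz(\sigma)$. By (G1), $\ell<R$, and $g$ has transcendence degree at most $R-\ell$. Also, $e^g$ lies in a fiber of $\pi$. Thus

$$
m-\ell+1\le(R-\ell)+(m-\rho),
$$

contrary to $\rho>R$. This proves (i).

Choose $R$ ratios with nonzero Jacobian. For $u$ in a nonempty Zariski open set $U\subset U_0$, the image of the germ $z\mapsto\pi(u\,e(z))$ at $0$ is a graph over these $R$ coordinates. By the chain rule, the base point and Taylor coefficients of this graph are regular functions of $u\in U$.

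**The graph determines $u$.** We claim that if

$$
\pi(u\,e(z))=\pi(u'e(\eta(z)))\tag{8}
$$

for $u,u'\in U$ and a biholomorphic germ $\eta$ fixing $0$, then $u=u'$ and $\eta$ is the identity.

Apply (7) to $g=(-Dz,-D\eta(z))$. Write a basis of its $\ell$ rational relations as $PDz+P'D\eta(z)=0$. Since $\eta$ is open, (G1) excludes relations involving $\eta$ alone. So $P$ has rank $\ell$.

Suppose that $\ell<R$. By (G1), $g$ has transcendence degree at most $2R-\ell$. By (8), the pair $(u\,e(z),u'e(\eta(z)))$ lies in

$$
\{(u_1,u_2)\in U_0^2:\pi(u_1)=\pi(u_2)\},
$$

which has dimension at most $2m-\rho$. Then (7) gives

$$
2m-\ell+R\le(2R-\ell)+(2m-\rho).
$$

This says $\rho\le R$, a contradiction. Hence $\ell\ge R$ and $PD$ is injective. It follows that $\eta(z)=Az$ with $A$ invertible.

Now fix a patch $k$. Let $c_t\ne0$ be the vector of weights that its pixels give to $t\in\mathcal A_k$. Regard $u$ and $u'$ as characters of $\Delta$. Fix $t_*\in\mathcal A_k$, and write $\chi_t,\chi'_t$ for their values at $t-t_*$. By (8), the vectors

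$$
F=\sum_{t\in\mathcal A_k}c_t\chi_te^{-t\cdot z},\qquad F'=\sum_{t\in\mathcal A_k}c_t\chi'_te^{-(A^\top t)\cdot z}
$$

are proportional. Their entries lie in the group ring of the group generated by $\mathcal A_k\cup A^\top\mathcal A_k$. This is a Laurent polynomial ring, so it has unique factorization.

The entries of $F$ have no common nonunit factor. Up to a unit, two of them are nonproportional affine forms in the multiplicatively independent monomials $e^{-(t-t_*)\cdot z}$, $t\ne t_*$. The common zero set of such forms is empty or has codimension two. Pullback by the surjective homomorphism of tori defined by these monomials preserves this property. The same argument applies to $F'$.

Thus $F'$ is a unit times $F$, that is, $F'=\gamma e^{-\tau\cdot z}F$. Consequently $\sigma(t)=A^\top t-\tau$ permutes $\mathcal A_k$, and

$$
c_t\chi'_t=\gamma\,c_{\sigma(t)}\chi_{\sigma(t)}.\tag{9}
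$$

This holds in every remaining patch, so $A^\top\Delta\subset\Delta$. By (G3), $A$ is scalar. Since $\sigma$ permutes a finite set with at least two points, $A=\pm I$.

If $A=-I$, then $t+\sigma(t)$ is constant. The atoms are affinely independent over $\mathbb Q$, so $\mathcal A_k$ consists of two points exchanged by $\sigma$. By (9), their weight vectors are parallel. The pixels of the patch are then proportional, which was excluded.

So $A=I$ and $\sigma$ is the identity. By (9), $\chi'_t/\chi_t$ is constant on each $\mathcal A_k$, and hence $u=u'$. This proves the claim.

If $\Gamma\circ h=\Gamma$, apply the claim with $u=e(w_0)$ and $u'=e(h(w_0))$ at a generic point $w_0$. Since $e$ is injective on $\mathbb R^R$, we obtain (iii).

**The map $h$ is affine.** By the claim, the coefficients of the graph separate the points of $U$. Since $U\times U$ is Noetherian, finitely many of them do so. An injective morphism in characteristic zero is birational onto its image. Therefore each coordinate $u_j$ is a rational function of these coefficients.

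Suppose that $\Gamma\circ h=\tilde\Gamma$. The graph associated with $e(h(w))$ is also parametrized by $\tilde\Gamma$ near $w$. Its coefficients are thus rational expressions in the $\tilde L_{kp}(w)$ and their derivatives. The image of $e\circ h$ is Zariski dense, so no denominator vanishes identically. Hence

$$
H_j(w):=e^{-d_j\cdot h(w)}
$$

agrees locally with a quotient of entire functions of exponential type on $\mathbb C^R$.

Choose $w_0$ in the domain of $h$ at which all these numerators and denominators are nonzero. Restrict to any complex line through $w_0$. Each $H_j$ is then meromorphic on the line, with $T(r,H_j)=O(r)$.

The vector $(H_j'/H_j)_j$ lies in the column space of $D$ near $w_0$, and therefore everywhere. So do its residues. They are integer vectors, so they vanish by (G2).

Thus $H_j$ has no zeros or poles, and by Hadamard's theorem it is the exponential of an affine function. This shows that $Dh$ is affine on every line through $w_0$. Its Taylor terms of degree at least two therefore vanish. Since $D$ is injective, $h$ is affine. This proves (ii). ∎

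*Proof of part 2.* For one patch with generic facets, the ratios are ratios of linear forms in independent homogeneous variables. So $\rho$ is one less than the rank of the weight matrix. By (A), that rank equals the rank of the patch. Sufficiency follows from part 1.

For necessity, let the measures be arbitrary and let the rank be $d+1\le R+1$. The compact curve $\xi(\lambda)=(y_{1p}(\lambda)/y_{11}(\lambda))_p$ has an affine hull of dimension $d$. If $d=0$, then $\tilde\kappa=0$ is a solution.

Otherwise, choose a $d$-dimensional polytope $\Pi$ in this hull that lies in the open positive orthant and contains the curve in its relative interior. Identify the hull with $\mathbb R^d$ so that the vertices $\nu$ of $\Pi$ have nonnegative coordinates. Each $\xi_p$ becomes an affine function on $\mathbb R^d$. The mean map

$$
w\mapsto\frac{\sum_\nu\nu\,e^{-\nu\cdot w}}{\sum_\nu e^{-\nu\cdot w}}
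$$

is a diffeomorphism of $\mathbb R^d$ onto the interior of $\Pi$ [23]. Apply its inverse to the curve and pad with $R-d$ zeros. This gives a solution with measures $\tilde\mu_{1p}=\sum_\nu\xi_p(\nu)\delta_{(\nu,0)}$.

If this solution equals $A\kappa+b$ with $A$ invertible, then (A) gives $\tilde\Gamma(Az+b)\equiv\Gamma(z)$. The relative interior of $\Pi$ must then equal the range of $(L_{1p}/L_{11})_p$. This holds for at most one of the many possible polytopes, so $\kappa$ is not identifiable. ∎

### E. Proof of Corollary 2

Let $\lambda_1,\lambda_2,\dots$ be dense in $\Lambda$. Call a tuple of measures *good* if it has generic facets and rank at least $R+2$, and if (D3:2) holds with a set $E$ containing no $\kappa(\lambda_i)$.

Good tuples are dense. The first two conditions hold on a dense set. Multiplying all the measures by $e^{-b\cdot t}$ preserves them and translates $E$ by $-b$. Since $E$ is null, almost every small $b$ achieves the third condition.

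Let $\mathcal B_n$ be the set of tuples for which $\tilde\Gamma\circ\tilde\kappa=\Gamma\circ\kappa$ for some fit with the following properties:

- its measures have support in $[0,n]^R$ and mass in $[1/n,n]$;
- $\tilde\kappa:\Lambda\to[-n,n]^R$ is any function, not necessarily continuous;
- $\max_{i\le n}\|\tilde\kappa(\lambda_i)-A\kappa(\lambda_i)-b\|\ge1/n$ for all $A$ and $b$.

Weak convergence on a compact set gives locally uniform convergence of Laplace transforms. So $\mathcal B_n$ is closed, by weak compactness and Tychonoff's theorem. By rigidity it contains no good tuple, and is therefore nowhere dense. The set of tuples for which $d\Gamma$ never has rank $R$ is likewise closed and nowhere dense.

The space of tuples is a Baire space. Take a tuple outside all these sets, and let $\tilde\kappa$ be a solution. For each $n$, the pairs $(A,b)$ with $\tilde\kappa(\lambda_i)=A\kappa(\lambda_i)+b$ for all $i\le n$ form a nonempty affine space. Otherwise the tuple would lie in some $\mathcal B_{n'}$.

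These spaces decrease with $n$, so they stabilize. By continuity, $\tilde\kappa=A\kappa+b$. By (A), $\Gamma(z)\equiv\tilde\Gamma(Az+b)$, and the rank of $d\Gamma$ forces $A$ to be invertible. ∎

### F. Proof of Theorem 3

It suffices to treat one family. Call $\theta$ *bad* if $\tilde\Gamma_\theta$ is not $\Gamma\circ h$ for an invertible affine $h$. Consider the analytic set

$$
\{(\theta,z_1,\dots,z_M,w_1,\dots,w_M):\tilde\Gamma_\theta(w_i)=\Gamma(z_i)\text{ for all }i\}.
$$

Apply the decomposition of Appendix A and the rank theorem. The projection of this set to $(\theta,z_1,\dots,z_M)$ is then a countable union of connected analytic submanifolds $S$, on each of which the map to $\theta$ has constant rank.

Suppose that $S$ contains a point with bad $\theta$. The fiber of $S$ over this $\theta$ is a manifold of dimension at least $\dim S-d$. By (D3:1), it lies in the $M$th Cartesian power of a thin set. Hence

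$$
\dim S\le d+M(R-1)<MR.
$$

The band values that can be fitted with a bad $\theta$ therefore form a null set. So do those with some $z_i\in E$. For all other band values, every fit has $\tilde\Gamma_\theta=\Gamma\circ h$ with $h$ invertible and affine, and (D3:2) gives $h(w_i)=z_i$ for every $i$. ∎
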